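# Minimax Generalization Error of Smooth Maximum Entropy Models under Arbitrary Misspecification: A Transition at Smoothness d/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax expected excess Kullback–Leibler risk relative to a Hölder–Zygmund ball of $s$-smooth log-densities on $[0,1]^d$, when the true distribution is arbitrary and the estimate may be any density. With $M$ samples, its order is $M^{-2s/(2s+d)}$ for $s>d/4$, $M^{-1/3}\log M$ for $s=d/4$, and $M^{-s/(d-s)}$ for $s<d/4$. For $s<d/2$, this is polynomially smaller than any bound based on covering numbers alone. In that range, a rate-optimal log-linear estimator with features fixed in advance needs polynomially more features than samples. The upper bound is attained by an explicit one-pass estimator. It holds for any model whose log-densities can be uniformly approximated by linear feature spaces at a polynomial rate, and hiding variables costs an arbitrarily small amount in its exponent.

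**Keywords:** maximum entropy principle; density estimation; misspecification; minimax rate; hidden variables

## 1. Introduction

The maximum entropy (ME) principle of Jaynes [1] turns a set of feature functions into a log-linear model. The data seldom come from that model. One therefore wants an estimate whose expected log-likelihood is nearly that of the best model, whatever the true distribution is. Wang, Greiner and Wang [2] bounded the difference, which we call the generalization error, by the covering numbers of the features, for both complete and incomplete data. They sought to move beyond the one-dimensional theory of Barron and Sheu [3], and they left open how to choose features so as to balance approximation and estimation. This paper finds the best possible rate, and the number of features it requires, for smooth log-densities in every dimension.

If the true log-density is itself $s$-smooth on $[0,1]^d$, the optimal rate is $M^{-2s/(2s+d)}$ [3,4]. In such well-specified problems, metric entropy determines the rate in considerable generality [4,5]. Under misspecification, localized covering arguments [6–8] give the same rate when $s>d/2$, but only $M^{-s/d}$ when $s<d/2$. Birgé and Massart [9] showed that likelihood-type estimators can really deteriorate below this threshold. Estimators that leave the model are known to help in misspecified parametric and aggregation problems [10–12].

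The closest earlier work is that of Rakhlin, Sridharan and Tsybakov [7] on misspecified square-loss regression. For classes with metric entropy $\epsilon^{-1/\beta}$ and $\beta<1/2$, they proved the upper bound $M^{-\beta}$ and exhibited a class with the lower bound $M^{-\beta/(1-\beta)}$. In our setting, $\beta=s/d$. To our knowledge, the misspecified rate for smooth log-densities was not known for any $s<d/2$.

We show that the threshold is $d/4$. Above it, arbitrary misspecification costs only a constant factor. Below it, the exponent is $\beta/(1-\beta)$. We also show that estimators confined to the model cannot attain these rates when $s<d/2$, and that covering numbers cannot explain them. A threshold at $d/4$ is familiar from the estimation of quadratic functionals [13,14], and quadratic forms enter our proof as well.

Our analysis does not use uniform convergence. It rests on the observation that any fine-scale discrepancy from which a smooth model profits can also be exploited, slightly, by the estimator. We prove that a single observation secures enough of this gain to contract the generalization error.

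## 2. Distribution-Free Maximum Entropy Estimation: Complete Data

Let $(\mathcal X,\mu)$ be a probability space. We identify densities with their measures and write $Ph=\int h\,dP$. For a bounded measurable function $g$, put

$$p_g=\frac{e^g}{\int e^g\,d\mu}.$$

A class $\mathcal G$ defines the model $\mathcal E(\mathcal G)=\{p_g:g\in\mathcal G\}$. The usual ME model is obtained when $\mathcal G$ consists of linear combinations of features.

The data $x_1,\dots,x_M$ are independent draws from an unknown $P_0$. The generalization error of a density $q$ is

$$\mathcal R(q)=\sup_{g\in\mathcal G}P_0\log p_g-P_0\log q. \tag{1}$$

If $D(P_0\|\mu)<\infty$, this equals $D(P_0\|q)-\inf_gD(P_0\|p_g)$, the quantity studied in [2]. Its minimax value is

$$\mathcal R_M(\mathcal G)=\inf_{\hat q}\ \sup_{P_0:\,D(P_0\|\mu)<\infty}E\,\mathcal R(\hat q),$$

where $\hat q$ may be any density computed from the data. Our upper bounds hold for all probability measures $P_0$. Our lower bounds use only densities with values in $[1/2,3/2]$.

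Fix feature spaces $V_0\subset V_1\subset\cdots$ of bounded measurable functions, where $V_0$ consists of the constants and $\dim V_j\le2^j$. For $\beta,L>0$, define the convex class

$$\mathcal G(\beta,L)=\Big\{g:\ \inf_{h\in V_j}\|g-h\|_\infty\le L2^{-j\beta}\ \text{ for all }j\ge0\Big\}. \tag{2}$$

Thus $N$ features approximate each log-density to within $O(N^{-\beta})$. Nothing else is assumed about the features.

### 2.1. Upper and Lower Bounds on Generalization Error

Define

$$
\alpha=\begin{cases}\dfrac{2\beta}{1+2\beta},&\beta\ge1/4,\\[2mm] \dfrac{\beta}{1-\beta},&\beta\le1/4,\end{cases}
\qquad
r_\beta(M)=\begin{cases}M^{-\alpha},&\beta\ne1/4,\\ M^{-1/3}\log M,&\beta=1/4.\end{cases} \tag{3}
$$

Proofs are collected in the Appendix.

#### 2.1.1. General Feature Functions

**Theorem 1.** *For every $\beta,L>0$, there is a constant $C=C(\beta,L)$ with the following property. For every $(\mathcal X,\mu)$, all spaces $V_j$ as above, every $P_0$ and every $M\ge2$, the estimate $q_M$ defined below satisfies*

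$$E\,\mathcal R(q_M)\le C\,r_\beta(M) \tag{4}$$

*relative to $\mathcal G(\beta,L)$. The estimate is log-linear in $O(M^{\alpha/\beta})$ of the features and their pairwise products.*

A heuristic calculation explains the rate. Suppose that the truth differs from the current estimate by $\delta$, spread over $N$ fine-scale directions. The model can gain about $N^{-\beta}\delta$ in log-likelihood from these directions. A heavily shrunken estimate of the discrepancy gains about $M\delta^4/N$. The first gain exceeds the second by at most order $(N^{1-4\beta}/M)^{1/3}$. This decreases in $N$ exactly when $\beta>1/4$.

We now define the estimator. Put $B=2\max(L,1)$ and $A=32B^2$. For $0<\eta\le1/6$, let

$$m=\Big\lfloor\frac{\log_2(1/\eta)}{1+2\beta}\Big\rfloor,\qquad J=\Big\lfloor\frac{\alpha}{\beta}\log_2(1/\eta)\Big\rfloor\ge m,$$

and set

$$
\begin{aligned}
w_m&=A\eta/2, & \theta_m&=24\cdot2^mw_m,\\
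w_j&=\tfrac1{120}\,\eta^{2/3}2^{-j(1+2\beta)/3}, & \theta_j&=1\qquad(m<j\le J).
\end{aligned} \tag{5}
$$

By John's theorem [15], each $V_j$ carries a Euclidean norm with

$$|h|_j\le\|h\|_\infty\le2^{j/2}|h|_j. \tag{6}$$

Let $J^*$ be the value of $J$ at $\eta=1/(M+5)$, and let $\mathcal G^*=\mathcal G(\beta,B)\cap V_{J^*}$. This set is convex, and it is compact modulo constants.

Start with $q_0=1$. For $t=1,\dots,M$, put $q=q_{t-1}$ and $\eta=1/(t+5)$, and perform three steps.

1. **Project.** Let $\pi=p_{g^\circ}$, where $g^\circ$ maximizes $\int q\log p_g\,d\mu$ over $\mathcal G^*$. Among maximizers, take the one with least norm $|\cdot|_{J^*}$.

2. **Form a kernel.** For $m\le j\le J$, let $\phi_j$ be the vector of functions in an orthonormal basis of $V_j$ for the norm
$$\|h\|_{(j)}^2=q(h^2)+\theta_j|h|_j^2.$$
With $\bar\phi_j=\phi_j-q\phi_j$, put
$$k(x,x')=\sum_{j=m}^Jw_j\,\bar\phi_j(x)^T\bar\phi_j(x'),\qquad v(x)=3\,q\big(k(x,\cdot)^2\big).$$

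3. **Update.** Set
$$q_t(x)\ \propto\ q(x)^{1-\eta}\,\pi(x)^\eta\exp\{k(x_t,x)+v(x)\}. \tag{7}$$

The kernel term resembles a natural gradient step [16], with a separate step size at each scale. Its expected gain is a squared maximum mean discrepancy [17]. The factor $\pi^\eta$ plays the role of the legal prior of [2], except that its center is computed from the data. The term $v$ cancels a normalization cost that would otherwise depend on $P_0$.

Theorem 1 follows from a one-step inequality.

**Lemma 1.** *Let $q$ be a density with bounded logarithm, and let $q'$ result from steps 1–3 with $0<\eta\le1/6$ and one observation from $P_0$. For every $g\in\mathcal G^*$,*

$$E\,P_0\log\frac{p_g}{q'}\le(1-\eta)\,P_0\log\frac{p_g}{q}+C(\beta,L)\,\eta\,r_\beta(1/\eta). \tag{8}$$

If mixtures are allowed, the parameters $\beta$ and $L$ need not be known.

**Corollary 1.** *For fixed spaces $V_j$, a single estimator satisfies Equation (4), with a different constant, for every $\beta$, $L$ and $P_0$, once $M\ge M_0(\beta,L)$.*

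#### 2.1.2. Smooth Log-Densities

Let $\mu$ be Lebesgue measure on $[0,1]^d$, let $s>0$, and put $\nu=\lfloor s\rfloor+1$. Write $\Delta_h^\nu$ for the $\nu$-th difference with step $h$. The Hölder–Zygmund ball $\mathcal C_L^s$ consists of the continuous functions satisfying

$$\|g\|_\infty\le L,\qquad|\Delta_h^\nu g(x)|\le L|h|^s\quad\text{whenever }x,\ x+\nu h\in[0,1]^d.$$

For noninteger $s$, this is equivalent to the usual Hölder condition.

**Theorem 2.** *Fix $s,L>0$ and $d\ge1$. As $M\to\infty$, with constants depending only on $(s,d,L)$,*

$$
\mathcal R_M(\mathcal C_L^s)\asymp
\begin{cases}
M^{-2s/(2s+d)},&s>d/4,\\
M^{-1/3}\log M,&s=d/4,\\
M^{-s/(d-s)},&s<d/4.
\end{cases} \tag{9}
$$

*With $\beta=s/d$, the upper bound is attained by an estimate that is log-linear in $O(M^{\alpha/\beta})$ fixed piecewise polynomial features.*

For example, when $s=1$ and $d=3$, covering arguments give $M^{-1/3}$, whereas the minimax rate is $M^{-2/5}$.

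#### 2.1.3. Number of Features and Size of Parameters

An optimal estimator for a rough class must be large in two senses.

**Theorem 3.** *Measure error relative to $\mathcal C_L^s$, and let $\beta=s/d$. There is $c=c(s,d,L)>0$ such that the following hold.*

*(a) For any $N\ge1$ bounded features, there is a $P_0$ under which every log-linear density $q$ in those features has $\mathcal R(q)\ge cN^{-\beta}$.*

*(b) If $s<d/2$ and $R\ge L$, every estimator with values in $\mathcal E(\mathcal C_R^s)$ satisfies*

$$\sup_{P_0}E\,\mathcal R(\hat q)\ge c\,(R^2M)^{-\beta}.$$

Theorems 2 and 3(a) give the smallest number of features, fixed before the data are seen, with which a log-linear estimator can be rate-optimal:

$$N\asymp M^{2d/(2s+d)}\quad(s>d/4),\qquad N\asymp M^{d/(d-s)}\quad(s<d/4).$$

At $s=d/4$, the number is $M^{4/3}$ up to logarithmic factors. The first expression is the square of the classical well-specified choice. Whenever $s<d/2$, the required number exceeds $M$ by a polynomial factor.

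Part (b) applies to ME and regularized ME estimates constrained to the model, or to any fixed enlargement of the ball. For $s<d/2$, no prior or penalty makes them rate-optimal.

Finally, recall that $\mathcal C_L^s$ has uniform metric entropy of order $\epsilon^{-1/\beta}$. That information is insufficient to obtain Equation (9).

**Theorem 4.** *For every $0<\beta<1/2$, there is a uniformly bounded class $\mathcal G$ on some probability space with $\log\mathcal N(\mathcal G,\epsilon,\|\cdot\|_\infty)=O(\epsilon^{-1/\beta})$ and $\mathcal R_M(\mathcal G)\ge cM^{-\beta}$ for all large $M$.*

## 3. Distribution-Free Maximum Entropy Estimation: Incomplete Data

Now let $\mathcal X=\mathcal Y\times\mathcal Z$ and $\mu=\mu_Y\otimes\mu_Z$, and suppose that only $Y$ is observed. The marginal density of $p_g$ is $p_{Tg}$, where

$$Tg(y)=\log\int e^{g(y,z)}\,\mu_Z(dz).$$

As in [2], error is measured on the observed space. Thus $P_0$ is a distribution on $\mathcal Y$, and the class in Equation (1) is $T\mathcal G$.

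### 3.1. Upper and Lower Bounds on Generalization Error

#### 3.1.1. General Feature Functions

The nonlinearity of $T$ is the main difficulty identified in [2]. It turns out to have almost no effect on the approximation exponent. The idea of transferring Kolmogorov widths through a holomorphic map is due to Cohen and DeVore [18], whose general theorem loses one in the exponent. Grouping the features in dyadic blocks avoids that loss here.

**Lemma 2.** *Let $0<\beta'<\beta$. There are spaces $W_0\subset W_1\subset\cdots$ of bounded functions on $\mathcal Y$, with $W_0$ the constants and $\dim W_j\le2^j$, such that*

$$\inf_{h\in W_j}\|Tg-h\|_\infty\le L'2^{-j\beta'}\qquad\text{for all }g\in\mathcal G(\beta,L)\text{ and }j\ge0.$$

*The constant $L'$ depends only on $(\beta,\beta',L)$.*

**Theorem 5.** *For every $\beta,L,\epsilon>0$, there is an estimator based on $y_1,\dots,y_M$ such that, relative to $T\mathcal G(\beta,L)$,*

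$$E\,\mathcal R(\hat q)\le C(\beta,L,\epsilon)\,M^{-\alpha+\epsilon}$$

*for every $P_0$ and $M\ge2$. The constant does not depend on the features or the hidden space. In this generality, $\alpha$ cannot be replaced by a larger number.*

#### 3.1.2. Smooth Log-Densities

**Corollary 2.** *Let $\mathcal Y=[0,1]^d$ with Lebesgue measure, and let $s$ be noninteger. Let $\mathcal G$ consist of all measurable $g$ with $g(\cdot,z)\in\mathcal C_L^s$ for every $z$. Then $\mathcal R_M(T\mathcal G)$ has the order in Equation (9). If $s<d/2$, every estimator with values in the marginal model has worst-case expected error at least $cM^{-s/d}$.*

The last assertion covers all four estimates analyzed for incomplete data in [2], when they are constrained to this model: maximum likelihood, maximum a posteriori, latent maximum entropy [19] and its regularized version.

## 4. Conclusions

For smooth log-densities, arbitrary misspecification leaves the minimax rate unchanged exactly when $s>d/4$. For $s<d/2$, the optimal rate requires an estimate outside the model, and a log-linear estimate with fixed features needs more features than samples. The upper bound uses only uniform approximation by linear feature spaces, and its exponent survives marginalization up to an arbitrarily small loss.

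Our bounds hold in expectation, and we have not determined sharp constants. The estimator reads each observation once, but it requires integration under the current density. We make no claim about its computational cost for general features.

## Appendix

Below, $C$ and $c$ denote positive constants depending only on the parameters allowed in the statement being proved.

**Proof of Lemma 1.**

*Proof.* Write

$$H^2=\int(\sqrt q-\sqrt\pi)^2d\mu,\qquad\|k\|^2=(q\otimes q)(k^2),\qquad S_j=|(P_0-q)\phi_j|.$$

*Step 1: size of the kernel.* Equation (6) gives

$$|\phi_j(x)|^2=\sup_{h\in V_j\setminus\{0\}}\frac{h(x)^2}{\|h\|_{(j)}^2}\le\frac{2^j}{\theta_j}.$$

We claim that

$$\sum_{j=m+1}^J(\eta2^{j(1-\beta)})^{2/3}\le\frac1{1-2^{-1/3}}<5.$$

If $\beta\le1/2$, successive terms grow by a factor of at least $2^{1/3}$. The last is at most one, since $\alpha\le\beta/(1-\beta)$. If $\beta\ge1/2$, then $2^J\le1/\eta$, and we bound the terms by $(\eta2^{j/2})^{2/3}$. This proves the claim. By Equation (5),

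$$|k(x,x')|\le4\sum_{j=m}^J\frac{w_j2^j}{\theta_j}\le4\Big(\frac1{24}+\frac5{120}\Big)=\frac13. \tag{10}$$

In particular, $0\le v\le1/3$.

Next, $q(\bar\phi_j\bar\phi_j^T)\preceq I$. By Cauchy–Schwarz, each matrix $q(\bar\phi_i\bar\phi_j^T)$ has operator norm at most one. Its squared Frobenius norm is therefore at most $2^{\min(i,j)}$. This squared norm is the $L_2(q\otimes q)$ inner product of the unweighted kernels at levels $i$ and $j$. For $i>m$, we have $\sum_{j\ge i}w_j\le5w_i$. Separating level $m$ from the others gives

$$\|k\|^2\le2w_m^22^m+20\sum_{j=m+1}^Jw_j^22^j. \tag{11}$$

*Step 2: the normalizing constant.* Let $x$ be the observation, and let $Z(x)$ be the normalizer in Equation (7). Hölder's inequality yields

$$Z(x)^3\le q\big((\pi/q)^{3\eta}\big)\cdot q\big(e^{3k(x,\cdot)}\big)\cdot q\big(e^{3v}\big).$$

We bound the three factors in turn.

- Since $6\eta\le1$, Jensen's inequality bounds the first by $(1-H^2/2)^{6\eta}\le e^{-3\eta H^2}$.
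- Since $qk(x,\cdot)=0$ and $e^a\le1+a+a^2$ for $|a|\le1$, the second is at most $1+3v(x)$.
- Since $e^a\le1+2a$ on $[0,1]$, the third is at most $1+18\|k\|^2$.

Consequently,

$$\log Z(x)\le-\eta H^2+v(x)+6\|k\|^2.$$

Integrate the logarithm of the update against $P_0$, and then average over $x\sim P_0$. The two terms $P_0v$ cancel. Since $(P_0\otimes P_0)k=\sum_jw_jS_j^2$, we obtain

$$E\,P_0\log q'\ge(1-\eta)P_0\log q+\eta P_0\log\pi+\sum_{j=m}^Jw_jS_j^2+\eta H^2-6\|k\|^2. \tag{12}$$

*Step 3: the projection.* Put $u=\log(p_g/\pi)$. Each member of $\mathcal G^*$ is within $B$ of a constant, so $\|u\|_\infty\le4B$. Optimality of $g^\circ$ on the convex set $\mathcal G^*$ gives $(q-\pi)(g-g^\circ)\le0$. Hence

$$qu\le\pi u=-D(\pi\|p_g).$$

The inequality $e^a-1-a\ge a^2/(2+|a|)$ implies

$$D(\pi\|p_g)=\pi(e^u-1-u)\ge\frac{\pi(u^2)}{2+4B}.$$

Also, $q\le2\pi+2(\sqrt q-\sqrt\pi)^2$ pointwise. Therefore

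$$q(u^2)\le2\pi(u^2)+32B^2H^2\le A\big(D(\pi\|p_g)+H^2\big).$$

It follows that

$$P_0u-H^2\le(P_0-q)u-q(u^2)/A. \tag{13}$$

*Step 4: decomposition into scales.* Put $a_j=B2^{-j\beta}$, and choose $u_j\in V_j$ with $\|u-u_j\|_\infty\le2a_j$. Let $h_m=u_m$ and $h_j=u_j-u_{j-1}$ for $m<j\le J$. Then

$$(P_0-q)u\le4a_J+\sum_{j=m}^J\|h_j\|_{(j)}S_j.$$

Completing the square in each $S_j$ gives

$$\eta(P_0-q)u-\sum_{j=m}^Jw_jS_j^2\le4\eta a_J+\sum_{j=m}^J\frac{\eta^2\|h_j\|_{(j)}^2}{4w_j}. \tag{14}$$

We have $\|h_m\|_\infty\le6B$ and $\|h_j\|_\infty\le4a_{j-1}$ for $j>m$. By Equation (6),

$$\|h_m\|_{(m)}^2\le2q(u^2)+8a_m^2+36B^2\theta_m,\qquad\|h_j\|_{(j)}^2\le32a_{j-1}^2\quad(j>m).$$

As $w_m=A\eta/2$, the term $2q(u^2)$ contributes exactly $\eta q(u^2)/A$ to Equation (14). This cancels the negative term in Equation (13), multiplied by $\eta$. Combining Equations (11)–(14) and inserting Equation (5), we find

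$$
\begin{aligned}
&E\,P_0\log\frac{p_g}{q'}-(1-\eta)P_0\log\frac{p_g}{q}\\
&\qquad\le C\eta\Big[2^{-J\beta}+2^{-2m\beta}+\eta2^m+\eta^{1/3}\sum_{j=m+1}^J2^{j(1-4\beta)/3}\Big].
\end{aligned}
$$

The first term in brackets is $O(\eta^\alpha)$. The next two are $O(\eta^{2\beta/(1+2\beta)})$, which is also $O(\eta^\alpha)$. The last is

- $O(\eta^{1/3}2^{m(1-4\beta)/3})=O(\eta^{2\beta/(1+2\beta)})$ if $\beta>1/4$;
- $O(\eta^{1/3}\log(1/\eta))$ if $\beta=1/4$;
- $O(\eta^{1/3}2^{J(1-4\beta)/3})=O(\eta^{\beta/(1-\beta)})$ if $\beta<1/4$.

This proves Equation (8). □

**Proof of Theorem 1.**

*Proof.* Fix $g\in\mathcal G^*$, and put $e_t=E\,P_0\log(p_g/q_t)$. Then $e_0\le2B$, and Lemma 1 gives

$$(t+5)e_t\le(t+4)e_{t-1}+Cr_\beta(t+5).$$

Summing over $t$ and using $\alpha<1$ yields $e_M\le Cr_\beta(M)$.

For $g\in\mathcal G(\beta,L)$, let $g'$ be a best uniform approximation in $V_{J^*}$. The triangle inequality shows that $g'\in\mathcal G^*$. Moreover,

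$$\|\log(p_g/p_{g'})\|_\infty\le2L2^{-J^*\beta}\le CM^{-\alpha}.$$

The first term of Equation (1) is deterministic, so taking the supremum over $g$ proves Equation (4).

By induction, $\log q_t$ lies in the span of products of two members of $V_{J^*}$. Finally, $\dim V_{J^*}\le(M+5)^{\alpha/\beta}$. □

**Proof of Corollary 1.**

*Proof.* Let $n=\lceil\log M\rceil$. On the first half of the data, run the estimator for every pair

$$\beta\in\{i/(4n):1\le i\le4n^2\},\qquad L\in\{1,\dots,n\}.$$

Combine the results on the second half by the progressive mixture rule [20]. With $K$ fixed candidates and $M'$ observations, this rule has expected log-loss at most that of the best candidate plus $(\log K)/(M'+1)$, for every $P_0$. Here that cost is $O(\log\log M/M)=o(r_\beta(M))$.

Given $(\beta,L)$, round $\beta$ down and $L$ up to the grid, which enlarges the class. Since $\alpha$ is Lipschitz in $\beta$, rounding changes $M^{-\alpha}$ by a bounded factor. The constants in the two preceding proofs are locally bounded for $\beta\ne1/4$, and $1/4$ is itself on the grid. □

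**Proof of Theorem 2.**

*Proof. Upper bound.* We use the multivariate Whitney inequality [21]. On any cube, the uniform distance from a continuous $g$ to the polynomials of total degree less than $\nu$ is at most $C(d,\nu)\sup|\Delta_h^\nu g(x)|$. The supremum is over differences contained in the cube.

Let $V_j$ consist of the piecewise polynomials of degree less than $\nu$ on the finest dyadic partition for which the dimension is at most $2^j$. If there is no such partition, or if $j=0$, use the constants. Whitney's inequality gives

$$\mathcal C_L^s\subset\mathcal G\big(s/d,\ C(s,d)L\big), \tag{15}$$

so Theorem 1 applies. Products of two members of $V_{J^*}$ are piecewise polynomials of degree at most $2\nu-2$ on the same partition. They lie in a space of dimension $O(2^{J^*})$.

*Lower bound.* We use a hypercube of perturbations in the manner of Assouad [22], with different amplitudes for the truth and the comparator.

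Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$. Choose it to be odd under reflection of the first coordinate about $1/2$, and put $\kappa=\int\psi^2$. For a dyadic cube $Q$, let $\psi_Q$ be its copy on $Q$ with unchanged height. At side length $2^{-i}$ there are $D_i=2^{id}$ cubes. Define

$$\xi_i=\sum_{Q\text{ of level }i}\omega_Q\psi_Q,\qquad|\omega_Q|\le1,\qquad b_i=c_0D_i^{-\beta}.$$

We have $|\Delta_h^\nu\xi_i|\le C\min\{1,(2^i|h|)^\nu\}$ and $0<s<\nu$. Hence, for sufficiently small $c_0$, every sum $g=\sum_{i\in I}b_i\xi_i$ belongs to $\mathcal C_L^s$ and has $\|g\|_\infty\le1/4$. We also take $c_0\le1/4$. Because $\int g\,d\mu=0$,

$$P_0\log p_g\ge P_0g-\int g^2d\mu. \tag{16}$$

Let $I$ be a finite set of levels. Give the $\omega_Q$ independent uniform signs, and let the truth be

$$p_\omega=1+\sum_{i\in I}\delta_i\xi_i,\qquad\delta_i\ge0,\quad\sum_{i\in I}\delta_i\le\frac12.$$

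Using the same signs in $g$ and averaging Equation (16) gives

$$E\sup_{g\in\mathcal C_L^s}\int p_\omega\log p_g\,d\mu\ge\kappa\sum_{i\in I}(b_i\delta_i-b_i^2). \tag{17}$$

Let $\bar p$ and $\bar\omega_Q$ be the posterior means of $p_\omega$ and $\omega_Q$. Every estimator satisfies

$$E\int p_\omega\log\hat q\,d\mu=E\int\bar p\log\hat q\,d\mu\le E\int\bar p\log\bar p\,d\mu\le E\|\bar p-1\|_2^2. \tag{18}$$

Fix a cube $Q$ of level $i$, and condition on all other signs. Let $p_\pm$ be the two possible densities and $F_\pm$ their $M$-fold products. The posterior mean of $\omega_Q$, given these signs and the data, has second moment

$$\frac12\int\frac{(F_+-F_-)^2}{F_++F_-}\le\int(\sqrt{F_+}-\sqrt{F_-})^2\le M\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{2\kappa M\delta_i^2}{D_i}.$$

The last step uses $p_\pm\ge1/2$. By Jensen's inequality,

$$E\,\bar\omega_Q^2\le2\kappa M\delta_i^2/D_i. \tag{19}$$

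Write $\bar p-1=\sum_{i\in I}f_i$, where $f_i$ is the contribution of level $i$. If $Q'\subset Q$ have levels $i'>i$, smoothness of $\psi_Q$ and $\int\psi_{Q'}=0$ give

$$|\langle\psi_Q,\psi_{Q'}\rangle|\le C2^{i-i'}/D_{i'}.$$

Cauchy–Schwarz then gives $|\langle f_i,f_{i'}\rangle|\le C2^{-|i-i'|}\|f_i\|_2\|f_{i'}\|_2$. Thus

$$E\|\bar p-1\|_2^2\le C\sum_{i\in I}E\|f_i\|_2^2\le C_1M\sum_{i\in I}\frac{\delta_i^4}{D_i}. \tag{20}$$

Choose $\delta_i=c_1(b_iD_i/M)^{1/3}$, where $C_1c_1^3\le\kappa/4$. There is a constant $C_2$ such that $\delta_i\ge2b_i$ whenever $D_i^{1+2\beta}\ge C_2M$. If all levels in $I$ satisfy this condition and $\sum_{i\in I}\delta_i\le1/2$, then Equations (17), (18) and (20) give

$$\mathcal R_M(\mathcal C_L^s)\ge\frac\kappa4\sum_{i\in I}b_i\delta_i\ge cM^{-1/3}\sum_{i\in I}D_i^{(1-4\beta)/3}. \tag{21}$$

If $\beta>1/4$, take only the first level with $D_i^{1+2\beta}\ge C_2M$. Then $\delta_i\asymp b_i\to0$, and Equation (21) has order $M^{-2\beta/(1+2\beta)}$.

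If $\beta\le1/4$, take all levels with

$$(C_2M)^{1/(1+2\beta)}\le D_i\le(c_2M)^{1/(1-\beta)}.$$

The $\delta_i$ increase geometrically, so their sum is at most $1/2$ when $c_2$ is small. For $\beta=1/4$, there are order $\log M$ levels, and each contributes order $M^{-1/3}$. For $\beta<1/4$, the last level contributes order $M^{-\beta/(1-\beta)}$. □

**Proof of Theorem 3.**

*Proof.* Use a single level of the preceding construction, with $D$ cubes. Put

$$p_0=1+\xi/2,\qquad b=c_0D^{-\beta}\le1/4.$$

By Equation (16),

$$\sup_{g\in\mathcal C_L^s}P_0\log p_g\ge\frac b4\|\xi\|_2^2. \tag{22}$$

(a) Choose the first level with $D\ge2N$. Consider the set of $\omega\in[-1,1]^D$ for which $\xi$ is orthogonal to all $N$ features. This nonempty polytope has a vertex, and at least $D-N$ coordinates of any vertex equal $\pm1$. At that vertex, $\|\xi\|_2^2\ge\kappa/2$.

For each $h$ in the span of the features, Jensen's inequality gives

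$$P_0\log p_h=\mu h-\log\mu(e^h)\le0.$$

Together with Equation (22), this proves (a).

(b) Give $\omega$ independent uniform signs. Flipping $\omega_Q$ and reflecting the observations inside $Q$ preserves the joint law. This operation changes the sign of $\bar\omega_Q$ and leaves all other posterior means unchanged. Hence distinct $\bar\omega_Q$ are uncorrelated.

Equation (19) now gives, for every $f\in L_2(\mu)$,

$$E\langle\bar p-1,f\rangle^2\le\frac{CM}{D}\sum_Q\langle\psi_Q,f\rangle^2\le\frac{CM}{D^2}\|f\|_2^2.$$

It also gives $E\|\bar p-1\|_2^2\le CM/D$. If $\Pi_j$ denotes orthogonal projection onto $V_j$ in $L_2(\mu)$, it follows that

$$E\|\Pi_j(\bar p-1)\|_2^2\le CM\min(2^j,D)/D^2.$$

Let $g\in\mathcal C_R^s$. By Equation (15), $\|(\Pi_j-\Pi_{j-1})g\|_2\le CR2^{-j\beta}$. Since $\int\log p_g\,d\mu\le0$ and $\Pi_0(\bar p-1)=0$,

$$\int\bar p\log p_g\,d\mu\le\langle\bar p-1,g\rangle\le CR\sum_{j\ge1}2^{-j\beta}\|\Pi_j(\bar p-1)\|_2.$$

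For $\beta<1/2$, the expectation of the right side is at most $CRD^{-\beta}\sqrt{M/D}$. This bounds the expected log-likelihood of every estimator under consideration.

The comparator in Equation (22) achieves at least $\kappa c_0D^{-\beta}/4$. Choose the first level with $D\ge C_3R^2M$, where $C_3\ge L^{-2}$ is sufficiently large. The difference is then at least $c(R^2M)^{-\beta}$. □

**Proof of Theorem 4.**

*Proof.* Let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$, and write $\chi_S(x)=\prod_{i\in S}x_i$. Take

$$\mathcal G=\{D^{-\beta}\chi_S:\ D\ge1,\ \emptyset\ne S\subset\{1,\dots,D\}\}.$$

At most $2^{1+\epsilon^{-1/\beta}}$ members have norm exceeding $\epsilon$, which gives the covering bound.

Set $D=2M$, choose a nonempty $S\subset\{1,\dots,D\}$ uniformly, and let the truth be $1+\chi_S/2$. With $b=D^{-\beta}$, the calculation in Equation (16) shows that the model achieves expected log-likelihood at least $b/2-b^2$.

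Every likelihood ratio between two possible truths is at most $3^M$. Each posterior probability is therefore at most $3^M/(4^M-1)$. By orthonormality of the $\chi_S$, the same number bounds $\|\bar p-1\|_2^2$. Equation (18) completes the proof. □

**Proof of Lemma 2.**

*Proof.* Fix $\gamma\in(\beta',\beta)$. Since $T$ commutes with adding constants, we may assume that $\|g\|_\infty\le L$. Differences of successive best approximations give

$$g=\sum_{j\ge1}h_j,\qquad h_j\in V_j,\qquad\|h_j\|_\infty\le2L2^{-(j-1)\beta},$$

with all partial sums bounded by $2L$.

Choose $j_0\ge1$, independently of $g$, so that $\sum_{j>j_0}2^{j\gamma}\|h_j\|_\infty\le1/2$. Cover the ball of radius $2L$ in $V_{j_0}$ by a net $\mathcal A$ of mesh $2^{-j_0\gamma-1}$, with centers in that ball. Its cardinality can be bounded in terms of $(\beta,\gamma,L)$. After redefining $h_{j_0}$, we have

$$g=g_0+\sum_{j\ge j_0}h_j,\qquad g_0\in\mathcal A,\qquad\sum_{j\ge j_0}2^{j\gamma}\|h_j\|_\infty\le1.$$

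For complex $|\zeta|<2^\gamma$, define

$$F(\zeta,y)=\log\int\exp\Big(g_0(y,z)+\sum_{j\ge j_0}\zeta^jh_j(y,z)\Big)\mu_Z(dz).$$

The imaginary part of the exponent has modulus at most one. The integral thus has real part at least $e^{-2L-1}\cos1$ and modulus at most $e^{2L+1}$. With the principal logarithm, $F$ is holomorphic in $\zeta$ and uniformly bounded. By Cauchy's estimate, its Taylor coefficients satisfy

$$\|F_\ell\|_\infty\le C2^{-\ell\gamma},\qquad Tg=\sum_{\ell\ge0}F_\ell. \tag{23}$$

We have $F_0=Tg_0$. For $\ell\ge1$, the cumulant expansion gives

$$F_\ell(y)=\sum_{n\ge1}\frac1{n!}\sum_{j_1+\dots+j_n=\ell}\operatorname{cum}_y(h_{j_1},\dots,h_{j_n}),$$

where all $j_i\ge j_0$ and $\operatorname{cum}_y$ is the joint cumulant under $p_{g_0}(z\mid y)$.

Cumulants are symmetric and multilinear. For fixed $g_0$, the terms belonging to one partition of $\ell$ therefore lie in a fixed space of bounded functions, of dimension at most $\prod_i2^{j_i}=2^\ell$. There are at most $e^{3\sqrt\ell}$ partitions of $\ell$.

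Let $U_\ell$ be the sum of the constants and all these spaces, over orders at most $\ell$ and all $g_0\in\mathcal A$. For some $C_4>1$,

$$\dim U_\ell\le1+|\mathcal A|\,e^{3\sqrt\ell}\,2^{\ell+1}\le C_42^{\ell\gamma/\beta'}.$$

By Equation (23), $Tg$ is within $C2^{-\ell\gamma}$ of $U_\ell$. Take $W_j=U_\ell$ for the largest $\ell$ with $C_42^{\ell\gamma/\beta'}\le2^j$. If there is no such $\ell$, take the constants and use $\|Tg\|_\infty\le L$. These spaces have the required properties. □

**Proof of Theorem 5.**

*Proof.* The exponent in Equation (3) is continuous in $\beta$. Choose $\beta'<\beta$, different from $1/4$, whose exponent is at least $\alpha-\epsilon$. Apply Theorem 1 on $\mathcal Y$ with the spaces from Lemma 2. For optimality, let $\mathcal Z$ be a single point and use Theorem 2 with Equation (15). □

**Proof of Corollary 2.**

*Proof.* Functions that do not depend on $z$ show that $\mathcal C_L^s\subset T\mathcal G$.

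For noninteger $s$, the ball $\mathcal C_L^s$ is bounded in the classical Hölder norm. The chain rule bounds that norm of $e^{g(\cdot,z)}$ uniformly in $g$ and $z$, and integration over $z$ preserves the bound. The integral takes values in $[e^{-L},e^L]$, so another application of the chain rule gives $T\mathcal G\subset\mathcal C_R^s$ for some $R=R(s,d,L)\ge L$. Theorems 2 and 3(b) now apply. □
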